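# Threshold Cues for Energy-limited Race Cars below the Singular Speed: Exact for Lifting, Not Always for Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-saving cues for racing drivers can be generated by comparing a stored costate trajectory with an adjustable threshold, but this loses lap time when the energy budget changes. We ask whether some other stored signal is exact across budgets. In the model of van den Eshof, de Vries and Salazar, the answer differs between the two cues. Every track has a single function of position whose thresholding gives the globally optimal lift points, at every energy price for which the optimal lap stays below the singular speed. Under two further conditions on regeneration, we give such a signal explicitly. In contrast, the optimal regeneration points can follow arbitrary, independently prescribed functions of small slope over a range of small prices. This holds for every car without cornering drag whose regenerative power is positive but cannot saturate the tires at top speed. For these cars, the best regeneration cue obtained by linearly thresholding $k$ stored signals has a worst-case loss of exact order $k^{-2}$ in lap time plus priced energy, relative to the flat-out lap time.

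## I. Introduction

The energy available for a lap changes throughout a race, and the instructions given to the driver must change with it. A lightweight way to achieve this is to store one signal along the track and let a feedback loop move a threshold. When such a system loses time, either the stored signal was poorly chosen or no stored signal could have worked. The first defect can be repaired offline, whereas the second requires a different controller.

*Related Literature:* Costate thresholds have been used for hybrid race cars [2] and for lift-and-coast instructions [3]. Van den Eshof, de Vries and Salazar [1] derived a policy with separate lift and regeneration cues. They showed numerically that freezing its costate is suboptimal, observed premature regeneration cues as a result, and proposed recomputing the costate. These works do not ask whether the costate is the best signal to store.

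The driving phases themselves are classical in train control [4], [5]. Feasible speed profiles are known to form a lattice whose greatest element is time-optimal [6], and this structure has been used to convexify time–energy planning at a given weight [7]. Our ordering of speed profiles by price is an instance of Topkis's argument [8], and recording a critical price for each decision is the idea behind Whittle's index [9]. Ordered speeds do not, however, imply ordered cues. We know of no earlier result determining which cues admit an exact stored signal of position, or what is lost when none exists.

*Statement of Contributions:* We settle both questions in the model of [1], below its singular speed. Theorem 1 shows that one map gives the optimal lift cues. If regeneration also satisfies conditions (B) and (C) below, the map encodes the entire optimal lap, and Theorem 2 gives an explicit lift signal. For the class of cars described in the abstract, Theorem 3 shows that regeneration cues obey no such ordering, and Theorem 4 determines the order of the resulting worst-case loss. All results are analytical.

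## II. Methodology

We first reduce the problem to one state. A *track* is a periodic, piecewise continuous curvature profile. Write $E(s)$ for the kinetic energy at position $s$, $v=\sqrt{2E/m}$ for the speed, and
$$p(E)=1/v,\qquad q(E)=-p'(E)=1/(mv^3).$$
The drag is $D=a(s)E+c$. The longitudinal grip $G(s,E)$ is concave in $E$ and is defined up to the cornering limit $E_{\max}(s)$. Both are specified in the Appendix. The greatest driving and regenerative forces are
$$U=\min(G,P^+p),\qquad R=\min(G,P^-p),$$
with power limits $P^+>0$ and $P^-\ge0$.

A *lap* is a positive, periodic Lipschitz function $E\le E_{\max}$ whose net force $F=E'+D$ lies in $[-G,U]$. Statements about forces are understood almost everywhere. Using regeneration before friction gives the consumption per meter
$$w(E,F)=\max\{F/\eta^+,\ \eta^-F,\ -\eta^-P^-p(E)\},$$
where $0<\eta^\pm\le1$ and $\eta:=\eta^+\eta^-<1$. The constant auxiliary demand is absorbed into the budget.

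**Problem 1** *(Minimum lap time on a budget).* Minimize $T(E)=\oint p\,ds$ over all laps with $W(E)=\oint w\,ds\le W_{\max}$.

As in the inner loop of [1], we fix the battery costate, or *price*, $\lambda>0$ and minimize
$$J_\lambda=T+\lambda W=\oint L\,ds,\qquad L=p+\lambda w.$$
A minimizer solves Problem 1 with its own consumption as the budget. The constraint $F\le P^+p(E)$ is not convex, so we do not assume that stationarity implies optimality. The following basic facts are proved in the Appendix.

**Lemma 1.**

(a) Let $Z,E$ be laps with $Z>E$ on an interval. If $E$ uses $F=U$ there, then $Z/E$ strictly decreases. If it uses $F=-G$, then $Z/E$ strictly increases.

(b) There is a pointwise greatest lap $\bar E$, the *flat-out lap*. Its force satisfies $\bar F\in\{U,-G\}$.

(c) Each $J_\lambda$ has a greatest minimizer $E_\lambda$, which is nonincreasing and left-continuous in $\lambda$. The consumption $W(E_\lambda)$ is nonincreasing, is continuous at prices with a unique minimizer, and tends to $W(\bar E)$ as $\lambda\downarrow0$.

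Let $\theta$ denote the negative of the kinetic costate. The maximized Hamiltonian is
$$H=(\theta-\lambda/\eta^+)_+U+\mu R+(-\theta)_+G-\theta D-p,$$
where $\mu=\min\{(\lambda\eta^--\theta)_+,\lambda\eta^-\}$. The maximizing force is the policy of [1]:
$$F=\begin{cases}U,&\theta>\lambda/\eta^+,\\ 0,&\lambda\eta^-<\theta<\lambda/\eta^+,\\ -R,&0<\theta<\lambda\eta^-,\\ -G,&\theta<0.\end{cases}\tag{1}$$
For $0\le\theta\le\lambda/\eta^+$, the costate equation is
$$\theta'=a\theta-q-\mu R_E,\tag{2}$$
where $R_E$ is the derivative of the active branch of $R$, taking the power branch at ties.

A *glide* is a feasible arc $Y$ together with a solution $\theta\in[0,\lambda/\eta^+]$ of (2), such that $F_Y=0$ where $\theta>\lambda\eta^-$ and $F_Y=-R$ where $\theta<\lambda\eta^-$. Either force is allowed at equality.

### A. Singularities

A *gap* of a lap is a maximal open interval on which $E<\bar E$. We use three conditions on a minimizer at price $\lambda$.

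- **(A)** $\sup_s\lambda\,m\,a(s)\,v(s)^3<\eta^+$. The lap stays below the singular speed of [1].
- **(B)** $\lambda\eta^-P^-<1$. One second of full regeneration recovers energy worth less than one second.
- **(C)** $P^-p<G$ wherever $F<0$ in a gap. Regeneration in the gaps does not saturate the tires.

We say that a condition holds at $\lambda$ if it holds for $E_\lambda$. Since $E_\lambda\le\bar E$, conditions (A) and (B) hold at all sufficiently small prices. Conditions (B) and (C) are automatic when $P^-=0$.

**Lemma 2.** A minimizer $E$ satisfying (A) touches $\bar E$. Each gap $(\alpha,\beta)$ has a point $r\in[\alpha,\beta]$ with $F=0$ on $(\alpha,r)$ and $F\le-R$ on $(r,\beta)$. If (B) and (C) also hold, then $F=-P^-p$ on $(r,\beta)$, and $E$ is a glide on every compact subinterval of the gap.

*Proof.* We use the Hamiltonian inclusion [10, Ch. 3]. Suppose that, near an optimal arc with fixed endpoints, the attainable pairs of state derivative and running cost form the convex hull of finitely many points that are bounded, measurable in $s$ and uniformly Lipschitz in the state. Then there are $\nu\in\{0,1\}$ and an absolutely continuous $\theta$, not both zero, with $(-\theta',E')\in\partial H_\nu$. Here $H_\nu$ is the maximum of $\theta E'-\nu L$, and $\partial$ is the generalized gradient in $(E,\theta)$.

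This applies on every compact arc, shorter than a lap, on which $E<\bar E$. Indeed, $E$ stays away from $E_{\max}$ there, and $L$ is convex and piecewise linear in $F$ with vertices $U,0,-R,-G$.

If $\nu=0$, then $|\theta'|\le C|\theta|$, so $\theta$ never vanishes. The arc then uses $U$ throughout or $-G$ throughout. If $\nu=1$, then (1) holds. On the band $[\lambda\eta^-,\lambda/\eta^+]$ we have $\theta'=a\theta-q$, which is uniformly negative by (A). Outside the band, the correction is at most a constant times the distance to it. Thus both thresholds can be crossed only downward. In either case, the phases $F=U$, $F=0$ and $F\le-R$ occur in this order, with some possibly absent.

If $E$ never touched $\bar E$, this order would hold from every starting point, so throttle would be used everywhere or nowhere. The first option contradicts Lemma 1(a) and periodicity. The second contradicts $\oint F=\oint D>0$.

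Exhausting a gap by compact arcs gives the same order on the whole gap. An initial throttle phase would make $\bar E/E$ decrease from $1$, which is impossible. This proves the first part.

Under (C), near $\theta=0$ we have
$$\theta'=-(1-\lambda\eta^-P^-)q+O(|\theta|).$$
By (B), zero is also crossed only downward. A phase $F=-G$ would therefore last until $\beta$, making $\bar E/E$ increase to $1$ from above, which is impossible. Hence $-G<F<U$ throughout the gap. This forces $\nu=1$ and $0\le\theta\le\lambda/\eta^+$, so the arc is a glide. ∎

The next lemma is a quantitative form of Arrow's sufficiency argument.

**Lemma 3.** Assume (B). For a glide $(Y,\theta)$ and any feasible arc $Z$,
$$\Delta:=L(Z)-L(Y)-\big(\theta(Z-Y)\big)'\ \ge\ \Gamma+(1-\lambda\eta^-P^-)\,\pi,\tag{3}$$
where
$$\Gamma=\lambda w(Z,F_Z)-\theta F_Z+\mu R(Z)\ge0,\qquad \pi=p(Z)-p(Y)+q(Y)(Z-Y)\ge0.$$
In particular, $\Delta>0$ wherever $Z\ne Y$.

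*Proof.* The quantity $\Gamma$ is the shortfall in the maximization of the Hamiltonian, so it is nonnegative and vanishes for $Y$. Substituting (2) gives
$$\Delta=\Gamma+\pi-\mu\,[R(Z)-R(Y)-R_E(Y)(Z-Y)].$$
The bracket is at most $0$ if the concave grip branch is active at $Y$, and at most $P^-\pi$ if the power branch is active. Finally, $\mu\le\lambda\eta^-$ and $p$ is strictly convex. ∎

### B. A Budget-independent Map

Define
$$\Lambda(s)=\sup\{\lambda>0:E_\lambda(s)=\bar E(s)\},\qquad\sup\emptyset=0.$$
This is the highest price at which it still pays to pass $s$ at flat-out speed. It depends only on the car and the track. An *acceleration zone* is an open interval on which $\bar F>0$.

**Theorem 1.** Suppose that (A) holds at $\lambda$.

1. The lap $E_\lambda$ uses throttle exactly where $\bar F>0$ and $\Lambda\ge\lambda$, and there $F=U$. In each acceleration zone this set is an initial segment. Its end, the *lift point*, can only move earlier as $\lambda$ increases through prices satisfying (A).
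2. If (B) also holds, $E_\lambda$ is the unique solution of Problem 1 for the budget $W(E_\lambda)$. If (A) and (B) hold on $(0,\lambda^*]$, these budgets cover $[W(E_{\lambda^*}),W(\bar E))$.
3. If (B) and (C) also hold, $\Lambda$ and $\bar E$ determine the whole lap. On each component $(\alpha,\beta)$ of $\{\Lambda<\lambda\}$ we have $E_\lambda=\min(X,Y)$, where
$$X'=-D(s,X),\quad X(\alpha)=\bar E(\alpha),$$
$$Y'=-P^-p(Y)-D(s,Y),\quad Y(\beta)=\bar E(\beta).\tag{4}$$
Elsewhere $E_\lambda=\bar E$.

*Proof.* By Lemma 1(c), $E_\lambda(s)=\bar E(s)$ exactly when $\Lambda(s)\ge\lambda$. The two forces agree almost everywhere on this set, and Lemma 2 excludes throttle outside it. In a gap within an acceleration zone,
$$(\bar E-E_\lambda)'\ge-a(\bar E-E_\lambda),$$
so the gap cannot close inside the zone. This proves part 1.

For part 2, let $E\le E_\lambda$ be a different minimizer. It also satisfies (A). The midpoint $M=(E+E_\lambda)/2$ satisfies the convex grip constraints. Wherever $E<E_\lambda$, Lemma 2 gives $F_E\le0$, and therefore
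$$F_M\le\tfrac12P^+p(E_\lambda)\le P^+p(M).$$
Elsewhere the three forces agree, so $M$ is a lap. By (B),
$$L=\max\{p+\lambda F/\eta^+,\ p+\lambda\eta^-F,\ (1-\lambda\eta^-P^-)p\}$$
is a maximum of functions strictly convex in $E$ and affine in $F$. Thus $J_\lambda(M)<J_\lambda(E_\lambda)$, a contradiction. Any solution for the budget $W(E_\lambda)$ minimizes $J_\lambda$ and hence equals $E_\lambda$. The covering statement follows from Lemma 1(c).

For part 3, Lemma 2 gives $E_\lambda=X$ before $r$ and $E_\lambda=Y$ after $r$. Since $(X-Y)'+a(X-Y)\ge0$ and $X(r)=Y(r)$, this is their minimum. ∎

### C. Solution Algorithm

The map $\Lambda$ can be tabulated offline by sweeping the price. At any price satisfying (A)–(C), Theorem 1 shows that the following procedure reproduces the optimal lap without a costate or a shooting iteration.

> **Algorithm 1: Optimal cues at price $\lambda$**
> 1. While $\Lambda(s)\ge\lambda$, drive the flat-out lap.
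> 2. When $\Lambda$ falls below $\lambda$, give the lift cue and look up the next point $\beta$ with $\Lambda(\beta)\ge\lambda$.
> 3. Integrate (4) backward once. Give the regeneration cue when $E$ meets $Y$.
> 4. At $\beta$, return to step 1.

The lift cue can also be obtained without solving any control problem. Fix $s$ in an acceleration zone. Let $Y$ start from $\bar E(s)$, coast until $r$, and then use $F=-R$. Call $(r,x)$ *allowed* if $s<r<x$ and $0<Y<\bar E$ on $(s,x]$. Along $Y$, put
$$\Psi(z)=e^{-\int_s^za},\qquad\Phi(z)=e^{-\int_r^z(a+R_E)},$$
and define
$$\sigma(s)=\sup_{(r,x)\text{ allowed}}\ \min\left\{\frac{\int_s^r\Psi q}{1/\eta^+-\eta^-\Psi(r)},\ \frac{\int_r^x\Phi q}{\eta^-\big(\Phi(x)+\int_r^xa\Phi\big)}\right\}.\tag{5}$$
If $P^-=0$, use instead $\sigma(s)=\eta^+\int\Psi q$, integrated from $s$ for as long as the coasting curve satisfies $0<Y<\bar E$. No price enters these expressions.

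**Theorem 2.** Suppose that (A)–(C) hold on $(0,\lambda]$. In every acceleration zone, $\sigma\ge\lambda$ before the lift point of $E_\lambda$ and $\sigma<\lambda$ after it.

*Proof.* Denote the two ratios in (5) by $\sigma_1,\sigma_2$. Integrating the linear costate equations shows the following.

- We have $\sigma_1\ge\lambda$ exactly when the coasting equation $\theta'=a\theta-q$, started from $\theta(s)=\lambda/\eta^+$, gives $\theta(r)\le\lambda\eta^-$.
- We have $\sigma_2\ge\lambda$ exactly when the regeneration equation $\theta'=a\theta-q-(\lambda\eta^--\theta)R_E$, started from $\theta(r)=\lambda\eta^-$, gives $\theta(x)\le0$.

*Before the lift point.* Start a glide from $Y(s)=\bar E(s)$ and $\theta(s)=\lambda/\eta^+$. It immediately falls below $E_\lambda$. While it stays below, (A) ensures that it coasts and then regenerates without switching back.

The glide cannot meet $E_\lambda$ while $\theta\ge0$. If it did so within one lap, integrating (3) would show that inserting it strictly improves $E_\lambda$. A later first meeting is also impossible, because scalar comparison shows that $Y$ is no faster than it was one lap earlier.

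Moreover, $\theta$ must reach zero. Otherwise drag brings $Y$ to zero, at finite or infinite distance, and $\int q=\infty$. Since $R_E$ is bounded near zero energy, this contradicts (2) and $0<\theta\le\lambda/\eta^+$. The switching point and the first zero of $\theta$ thus form an allowed pair, and $\sigma(s)\ge\lambda$. This also covers $P^-=0$.

*After the lift point.* Choose $\lambda'\in(\Lambda(s),\lambda)$. Then $s$ lies in a gap $(\alpha,\beta)$ of $E=E_{\lambda'}$, with switching point $r_E$. Suppose that $P^->0$ and that an allowed pair has $\sigma_1,\sigma_2\ge\lambda'$.

If $r\le r_E$, both arcs coast on $[s,r]$. Then $Y>E$ there, so $r<\beta$, and the costate of $E$ gives
$$\int_s^r\Psi q(Y)<\int_s^r\Psi q(E)=\theta_E(s)-\Psi(r)\theta_E(r)\le\lambda'\big(1/\eta^+-\eta^-\Psi(r)\big).$$
This contradicts $\sigma_1\ge\lambda'$.

Hence $r>r_E$. Then $Y$ stays above $E$ within the gap, which forces $x<\beta$. Since $\sigma_2\ge\lambda'$, there is a subinterval of $[r,x]$ on which the regeneration costate $\theta_Y$ runs from $\lambda'\eta^-$ to $0$ while staying between these values. Both arcs are glides there, and $\theta_E\in[0,\lambda'\eta^-]$. Adding (3) to the same inequality with the arcs exchanged shows that
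$$(\theta_Y-\theta_E)(Y-E)$$
strictly increases. But it starts nonnegative and ends nonpositive. This contradiction proves $\sigma(s)\le\lambda'<\lambda$.

If $P^-=0$, the whole gap is a coast, so every allowed $x$ precedes $\beta$. The same integration gives $\int_s^x\Psi q(Y)<\theta_E(s)\le\lambda'/\eta^+$. ∎

## III. Results

Algorithm 1 triggers regeneration by comparing two speeds. We now determine whether a threshold on stored functions of position could replace this comparison. Let $G_0(E)$ be the grip on a straight, and let $E_{\rm top}$ and $v_{\rm top}$ correspond to the car's top speed.

Two cases are immediate. If $P^-=0$, there is no regeneration cue. If $P^-\ge v_{\rm top}G_0(E_{\rm top})$, then $R=G$ on every lap. Under (A), Lemmas 1(a) and 2 then make each gap a pure coast, so regeneration occurs exactly where $\bar F<0$ and $\Lambda\ge\lambda$.

We treat the entire intermediate range for cars without cornering drag:
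$$c_\kappa=0,\qquad 0<P^-<v_{\rm top}G_0(E_{\rm top}).\tag{6}$$

### A. Comparison of the Two Cues

Lift points move in only one direction as energy becomes more expensive. Regeneration points can reverse any number of times, independently at each corner.

**Theorem 3.** For every car satisfying (6), there are $\lambda_1,\delta>0$ with the following property. Let $\varphi_1,\dots,\varphi_n:[0,\lambda_1]\to[0,\infty)$ be $C^1$ functions with $\varphi_i(0)=0$ and $|\varphi_i'|\le\delta$. Then there is a track with flat-out braking points $b_1,\dots,b_n$ such that, for every $\lambda\in(0,\lambda_1]$, conditions (A)–(C) hold and the unique optimal lap starts regenerating at the points $b_i+\varphi_i(\lambda)$.

*Proof.* We choose the glides first and then build a track around them. It suffices to construct one section for each function $\varphi$ and concatenate the sections. We reduce $\lambda_1$ and $\delta$ as needed, always in a way that depends only on the car.

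*Step 1: the glides.* Put $R_0=P^-p$. By (6), the increasing function $G_0-R_0$ vanishes at some $E^\circ<E_{\rm top}$. Choose $E^\circ<E_h<e_0<E_{\rm top}$, with $e_0$ so close to $E^\circ$ that
$$0<f_0:=\frac{\eta}{1-\eta}(G_0-R_0)(e_0)<\min(G_0,P^+p)(e_0).\tag{7}$$
Let $Q$ be the braking curve $Q'=-G_0(Q)-D(Q)$ with $Q(0)=e_0$.

For small $\beta$ and $\lambda$, integrate a straight-line glide backward from $Y(\beta)=Q(\beta)$ and $\theta(\beta)=0$. Let $r$ and $\ell$ be the positions where $\theta=\lambda\eta^-$ and $\theta=\lambda/\eta^+$, and put $y=Y(\ell)$. With $q_0=q(e_0)$, we have $-2q_0\le\theta'\le-q_0/2$.

Using $\theta/\lambda$ as the independent variable on each phase shows that $r,\ell,y$ extend smoothly to a neighborhood of $(\beta,\lambda)=(0,0)$. To first order, with all forces evaluated at $e_0$,
$$r=\beta-\frac{\lambda\eta^-}{q_0},\qquad \ell=\beta-\frac{\lambda}{\eta^+q_0},\qquad y=e_0-(G_0+D)\beta+\frac{\lambda}{q_0}\Big(\eta^-R_0+\frac D{\eta^+}\Big).$$
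We may therefore use $(r,\lambda)$ as coordinates. At the origin, with $r$ held fixed,
$$\ell_\lambda=-\frac{1/\eta^+-\eta^-}{q_0}<0,\qquad\frac{y_\lambda}{\ell_\lambda}+D=f_0.$$

Now set $r=\varphi(\lambda)$. For small $\lambda_1$ and $\delta$, continuity and (7) give $d\ell/d\lambda<0$ and
$$0<f:=\frac{dy}{d\ell}+D(y)<\min(G_0,P^+p)(y),$$
uniformly over the permitted functions $\varphi$.

*Step 2: the track.* On $[\ell(\lambda_1),0]$, redefine $Q$ by $Q(\ell(\lambda))=y(\lambda)$. Choose the curvature there so that $G(s,Q)=f$. This is possible because the grip decreases continuously from $G_0$ to zero as the curvature grows. In this bend, $Q$ uses the force $U$.

The section consists of four pieces:

1. a hairpin of fixed short length with $E_{\max}=E_h$, entered at $Q=E_h$ and driven with force $U$;
2. a straight driven with force $U$ until $Q=y(\lambda_1)$;
3. the bend just constructed, ending at the braking point $0$;
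4. a straight driven with force $-G_0$ until $Q=E_h$.

Every lap has energy at most $E_h$ at each hairpin entry. Applying Lemma 1(a) forward on the first three pieces and backward on the fourth gives $Q=\bar E$. The flat-out time of a section is bounded by a constant of the car. For small $\lambda_1$, (B) holds and $Q$ satisfies (A).

Because $c_\kappa=0$, the bend does not alter the coasting state or costate. Because $r\ge0$, regeneration takes place on the straight. The chosen arcs therefore still solve the glide equations. They also lie below $Q$: the difference $Q-Y$ vanishes at $\ell$ and $\beta$, while $F_Q-F_Y$ is positive before $0$ and negative after it. Replacing $Q$ by the glide in each section thus gives a lap $E$, which satisfies (C).

*Step 3: global optimality.* In each section, extend $\theta$ by $\lambda/\eta^+$ before the glide and by $0$ after it. Let $Z$ be any lap. Outside the glides we have $Z\le E$. Before a glide, (A) gives
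$$L(Z)-L(E)-\big(\theta(Z-E)\big)'\ge(q(E)-a\theta)(E-Z)\ge0.$$
After it, $E\ge E_h>E^\circ$, so
$$L(Z)-L(E)\ge(1-\lambda\eta^-P^-)(p(Z)-p(E))\ge0.$$
The integral of $(\theta(Z-E))'$ over a section equals $(\lambda/\eta^+)(E-Z)$ at its entry, which is nonnegative. Together with Lemma 3, this yields
$$J_\lambda(Z)-J_\lambda(E)\ \ge\ \sum_{\rm glides}\int\Delta\,ds\ \ge\ 0.\tag{8}$$
The pointwise inequalities are strict wherever $Z\ne E$, so $E$ is the unique minimizer. ∎

### B. Lap-time Cost of Stored Signals

A *$k$-signal rule* stores a measurable function $\xi(s)\in\mathbb R^k$ and turns the regeneration cue on where
$$u(\lambda)\cdot\xi(s)>\tau(\lambda).$$
The signals, weights and thresholds may be tailored to the track, and $u,\tau$ may depend arbitrarily on the price. A frozen costate with a retuned threshold is a one-signal rule.

A lap *obeys* the rule if $F\le-R$ where the cue is on, and either $F\ge0$ or $F=-G$ where it is off. The driver may thus always brake at the limit, and may use the throttle freely while the cue is off.

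Fix $\lambda_{\max}>0$. The worst-case loss of the best rule is
$$\varepsilon_k=\sup_{\rm tracks}\ \inf_{\rm rules}\ \sup_{\substack{\lambda\le\lambda_{\max}\\ \text{(A) holds}}}\ \inf_{Z\text{ obeying}}\frac{J_\lambda(Z)-J_\lambda(E_\lambda)}{T(\bar E)}.$$

**Theorem 4.** For every car satisfying (6), there is $c_0>0$, depending only on the car and $\lambda_{\max}$, such that for all $k\ge1$,
$$\frac{c_0}{k^2}\le\varepsilon_k\le\frac{\lambda_{\max}P^+}{\eta^+k^2}.$$
The lower bound already holds on a track with $256k$ braking zones, at prices satisfying (A)–(C). It also bounds the lap-time loss, relative to $T(\bar E)$, of obeying laps that respect the budget $W(E_\lambda)$.

*Proof. Upper bound.* We use the standard tangent approximation of a concave value function. We have $0\le W(E_\lambda)\le\hat W:=P^+T(\bar E)/\eta^+$. Group the prices satisfying (A) into $k$ classes by dividing the range $(0,2]$ of
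$$\lambda/\lambda_{\max}+\big(1-W(E_\lambda)/\hat W\big)$$
into equal intervals. Both summands are nondecreasing in $\lambda$.

Choose a price $\lambda'$ in each nonempty class and store the indicator of the set where $E_{\lambda'}$ has $F<0$. Let the weights select this indicator throughout the class. By Lemmas 1(b) and 2, $E_{\lambda'}$ obeys the resulting cue. Optimality at $\lambda'$ and the arithmetic–geometric mean inequality give
$$J_\lambda(E_{\lambda'})-J_\lambda(E_\lambda)\le|\lambda-\lambda'|\,|W(E_\lambda)-W(E_{\lambda'})|\le\lambda_{\max}\hat W/k^2.$$

*Lower bound: a pattern far from every rule.* We use the counting idea of Alon, Frankl and Rödl [11]. Put $N=256k$. At $N$ positions and $N$ prices, a rule produces an $N\times N$ on/off matrix. After raising the thresholds slightly, this is a strict sign pattern of $N^2$ quadratic polynomials in at most $3Nk$ variables.

Warren's theorem [12] states that $M$ real polynomials of degree at most two in $V\le M$ variables have at most $(8eM/V)^V$ strict sign patterns. The number of realizable matrices is therefore at most
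$$\big(8eN/(3k)\big)^{3Nk}<e^{N^2/10}.$$
By Hoeffding's inequality, a uniformly random matrix differs from a given one in at most $N^2/4$ entries with probability at most $e^{-N^2/8}$. Hence some matrix $\omega$ differs from every realizable matrix in more than a quarter of its entries. Write $\omega_{ij}=1$ for off and $\omega_{ij}=-1$ for on.

*Realizing the pattern.* Take $\lambda_1\le\lambda_{\max}$ in Theorem 3, and set
$$\lambda^{(j)}=\lambda_1\frac{N+j}{2N},\qquad x_0=\frac{\delta\lambda_1}8,\qquad d=\frac1N\min\Big\{\frac{\delta\lambda_1}{32},\frac{\lambda_1\eta^-}{24q_0}\Big\}.$$
Prescribe $\varphi_i(0)=0$ and $\varphi_i(\lambda^{(j)})=x_0+2d\,\omega_{ij}$ for $1\le i,j\le N$. Successive difference quotients have magnitude at most $\delta/2$. Cubic interpolation with zero derivative at each node therefore gives permitted functions. Consider the track that Theorem 3 constructs from them.

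In section $i$, take the window $b_i+[x_0-d,x_0+d]$. At every price $\lambda^{(j)}$, its points lie between $d$ and $3d$ from the optimal regeneration point, so the correct cue throughout the window is $\omega_{ij}$. By the bounds on $\theta'$, the window lies on the straight and inside the glide, with
$$|\theta-\lambda^{(j)}\eta^-|\ge q_0d/2,\qquad\theta\ge\lambda_1\eta^-/4.$$

Fix any rule. At each offset within the windows, more than a quarter of the pairs $(i,j)$ receive the wrong cue. Averaging over offsets and prices gives a price $\lambda=\lambda^{(j)}$ at which the cue is wrong over a total length of at least $Nd/2$.

*The cost of a wrong cue.* On a straight, every lap has $R\ge\min\{G_0(0),P^-/v_{\rm top}\}>0$. There are three cases for an obeying lap $Z$.

- If the cue is wrongly on, then $\Gamma\ge(\theta-\lambda\eta^-)R(Z)$.
- If it is wrongly off and $F_Z\ge0$, then $\Gamma\ge(\lambda\eta^--\theta)R(Z)$.
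- If it is wrongly off and $F_Z=-G$, then $\Gamma=\theta\,(G-R)(Z)$. This is bounded away from zero when $Z\ge E_h$. When $Z<E_h$, the term $\pi$ is bounded away from zero instead, because the glide stays close to $e_0>E_h$.

In all cases, (3) gives $\Delta\ge c_1d$, with $c_1>0$ independent of $k$. By (8),
$$J_\lambda(Z)-J_\lambda(E_\lambda)\ge c_1Nd^2/2.$$
Since $T(\bar E)\le CN$ and $d$ is a constant multiple of $1/k$, the lower bound follows. Finally, if $W(Z)\le W(E_\lambda)$, then $T(Z)-T(E_\lambda)\ge J_\lambda(Z)-J_\lambda(E_\lambda)$. ∎

## IV. Conclusion

The loss from freezing a costate has two different causes. Below the singular speed, errors in the lift cue come entirely from the choice of signal, and storing $\Lambda$ removes them. For cars satisfying (6), errors in the regeneration cue are unavoidable on some tracks under linear thresholding of position signals. In the worst case, no choice of $k$ signals improves on storing $k$ nominal cue schedules by more than a constant factor. Under (A)–(C), one stored map together with the flat-out lap and a speed comparison restores exact optimality.

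The lower bound uses designed tracks and a small constant, so it does not estimate the loss on an existing circuit. The map also covers changes of budget only, and must be recomputed when grip or drag changes. Laps with singular arcs, and the extension of Theorems 3 and 4 to positive cornering drag, are not treated here.

## Appendix: Vehicle Model and Proof of Lemma 1

Following [1], with curvature $\kappa(s)$,
$$F_z=mg+c_lA\rho E/m,\qquad G=\mu_x\sqrt{F_z^2-(2\kappa E/\mu_y)^2},$$
$$D=c_dA\rho E/m+c_\kappa|\kappa|E+c_rF_z=a(s)E+c.$$
We assume $c_d>0$, $c_l,c_\kappa,c_r\ge0$, $\mu_x>c_r$ and bounded curvature. The limit $E_{\max}(s)$ is the positive zero of $G$, or infinity if there is none. The grip is concave because it is a multiple of the geometric mean of two nonnegative affine functions.

On a straight, $U-D$ changes sign once, at the energy $E_{\rm top}$. Above this energy, $E'<0$ at any curvature. All laps therefore satisfy $E\le E_{\rm top}$ and share a Lipschitz constant. Also, $W\ge\eta^-\oint F>0$.

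*(a)* The function $G-c$ is concave and positive at zero. The function $P^+p-c$ is decreasing and nonnegative up to $E_{\rm top}$. Hence $(U-D)/E$ strictly decreases in $E$. So does $(G+D)/E$. Differentiating $\log(Z/E)$ gives both claims.

*(b)* Pointwise maxima and minima of laps are laps, and so are positive uniform limits. By equicontinuity, the supremum of all laps is the uniform limit of an increasing sequence of laps. It is therefore a lap.

Where $\bar E=E_{\max}$, we have $\bar F=U=G=0$. Near any other point at which $\kappa$ is continuous, take a short interval. Integrate with force $U$ from the value of $\bar E$ at its left end, and backward with force $-G$ from the value at its right end. The minimum of these two curves is feasible, dominates $\bar E$, and has the same endpoints. It must equal $\bar E$.

*(c)* A sufficiently small constant $\epsilon$ is a lap, and $p+\lambda D/\eta^+$ strictly decreases on $(0,\epsilon]$, locally uniformly in $\lambda$. We have $L\ge p+\lambda F/\eta^+$, with equality for this constant lap. Since $E'$ integrates to zero over $\{E<\epsilon\}$, replacing $E$ by $\max(E,\epsilon)$ strictly improves any lap that falls below $\epsilon$.

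We may thus minimize over a uniformly compact set. On this set $T$ is continuous, and $W$ is lower semicontinuous by convexity in $F$. Minimizers therefore exist, and limits of minimizers at convergent positive prices are minimizers.

Let $E$ and $Z$ be minimizers at prices $\lambda<\lambda'$. Since the integrands are local,
$$t:=T(E)-T(E\vee Z)=T(E\wedge Z)-T(Z)\ge0,$$
$$h:=W(E\vee Z)-W(E)=W(Z)-W(E\wedge Z).$$
Optimality gives $\lambda h\ge t\ge\lambda'h$. Thus $h\le0$ and $t=0$, which means $Z\le E$.

The limit of minimizers as the price increases to $\lambda$ is consequently the greatest minimizer at $\lambda$. This proves monotonicity and left-continuity. Adding the optimality inequalities for two prices shows that $W(E_\lambda)$ is nonincreasing.

At a price with a unique minimizer, compactness makes $E_\lambda$ continuous. The concave function $\min J_\lambda$ is also continuous, and hence so is $W(E_\lambda)=(\min J_\lambda-T(E_\lambda))/\lambda$. Finally, comparison with $\bar E$ gives $T(E_\lambda)\le T(\bar E)+\lambda W(\bar E)$ and $W(E_\lambda)\le W(\bar E)$. As $\lambda\downarrow0$, the first inequality forces $E_\lambda\to\bar E$. The second, with lower semicontinuity, gives $W(E_\lambda)\to W(\bar E)$. ∎
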